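\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{alg}{Algorithm}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\V}{\mathcal{V}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{Sharp bounds on the common gain of adaptive generalized\\ conditional gradient methods for multiobjective optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we ask how much of the improvement that all objectives could share at the starting point is delivered to each of them by a multiobjective descent method. Let $u$ be this available improvement. For smooth convex problems, we prove that the adaptive generalized conditional gradient method of Gebrie and Fukuda decreases every objective by an amount of order at least $u^{3/2}$ for small $u$. The known estimates give $u^{2}$, and the exponent $3/2$ is sharp. For strongly convex problems with condition number $\kappa$, the guaranteed fraction of $u$ is $1/\kappa$ divided by a logarithm, which cannot be removed even for two squared distances in the plane. We then choose the free parameters of the method, without using any constant of the problem, so that the fraction becomes of order $1/\sqrt{\kappa}$. No continuous descent curve can guarantee a larger order, while the constant-step proximal gradient method guarantees only $1/\kappa$. Matching bounds for composite objectives are also given.
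\end{abstract}

\section{Introduction}\label{sec1}

Multiobjective optimization is used when one decision has to serve several criteria, as in design, resource allocation, and multi-task learning. Such a problem usually has a continuum of Pareto optimal points. \emph{Scalarization} techniques select one of them through parameters supplied by the user. \emph{Descent methods} start from a point $x_0$, often the decision currently in use, and decrease all the objectives $\V_1,\ldots,\V_m$ at each iteration. The selection is then left to the algorithm.

The steepest descent method \cite{FS} and the proximal gradient method \cite{TFY} are of the second kind, and so are the conditional gradient method \cite{AFP1} and its composite version \cite{AFP2}. Faster rates for the conditional gradient method were obtained in \cite{GGM}, and longer step sizes in \cite{CZTY}. Building on Gabidullina \cite{Gab}, Gebrie and Fukuda \cite{GF} proposed the adaptive generalized conditional gradient method (\textbf{A-GCG}). It accepts any search point that passes either a relative test, with parameter $\sigma_k$, or an absolute test, with threshold $\alpha_k$. They proved an $O(1/k)$ rate for the merit function
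\[
u_0(x):=\max_{y\in\Omega}\min_{i=1,\ldots,m}\big(\V_i(x)-\V_i(y)\big)
\]
of \cite{TFYmerit}, where $\Omega$ is the feasible set.

The number $u:=u_0(x_0)$ is the largest amount by which all the objectives can be improved together. The fact that $u_0(x_k)\to0$ does not mean that they receive it. The merit function also vanishes when one objective reaches its minimum while the others have hardly changed, and a descent method cannot undo such an outcome. Here, we study the \emph{common gain}
\[
\Gamma_\infty:=\lim_{k\to\infty}\min_{i=1,\ldots,m}\big(\V_i(x_0)-\V_i(x_k)\big)\in[0,u].
\]
We ask how large it must be for \textbf{A-GCG}, and whether the freedom in $\alpha_k$ and in the search point can be used to increase it.

The quantity $\Gamma_\infty$ is the value at $x_0$ of the error measure used in \cite{AFP2,GGM}, where the aim is to bound that measure from above. A lower bound follows from the decrease in a single iteration. In this way, the estimates of \cite{CZTY,GF,GGM} give the order $u^2$ for small $u$, and those of \cite{TFYmerit} give the order $u/\kappa$ for the proximal gradient method on strongly convex problems. We know of no better bounds for general feasible sets.

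The question also has a bargaining interpretation. A point that attains $u$ is a maximin form of Kalai's egalitarian solution \cite{Kalai} with disagreement point $\V(x_0)$, and it can be computed by scalarization if descent is not required; see \cite{HBS} for a normalized version in fair learning. Fair choices of the search direction are discussed in \cite{BJ,EVH,Navon}. Our concern is the final outcome of a sequence of descent steps.

Our contribution is to determine the worst case of $\Gamma_\infty/u$ up to constant factors. Table~\ref{tab} lists the results for smooth problems. In the table, $L$ is the Lipschitz constant of the gradients, $\varrho=\sqrt{2u/L}$, $D$ is the diameter of $\Omega$, and $R\le D$ is the distance from $x_0$ to a point that attains $u$. The bounds do not depend on the dimension, the number of objectives, or the size of the gradients. The exact conditional gradient method and the proximal gradient method turn out to be incomparable, since each can beat the other by an arbitrarily large factor. Algorithm~\ref{alg2}, an instance of \textbf{A-GCG} with increasing thresholds, has the best possible order.

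\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{llll}
\hline
Method & Convex & Strongly convex & Results\\
\hline
Proximal gradient, step $1/L$ & $(\varrho/R)^2$ & $1/\kappa$ & Proposition~\ref{prop:pg}\\
\textbf{A-GCG}, arbitrary run & $\varrho/D$ & $1/(\kappa\log(2+H))$ & Theorems~\ref{thm:convex}, \ref{thm:strong}, \ref{thm:log}\\
Algorithm~\ref{alg2} & $\varrho/R$ & $1/\sqrt\kappa$ & Theorems~\ref{thm:tuned}, \ref{thm:limit}\\
Best descent curve & $\varrho/R$ & $1/\sqrt\kappa$ & Remark~\ref{rem:segment}, Theorem~\ref{thm:limit}\\
\hline
\end{tabular}
\caption{Worst-case fraction of $u$ received by every objective, up to factors that depend only on the Armijo constant and the relative accuracy of the subproblem. The entries are capped at $1$. The logarithmic entry refers to large values of $H=D/(\kappa\varrho)$.}\label{tab}
\end{table}

The rest of the paper proceeds as follows. Section~\ref{sec2} fixes the notation. Section~\ref{sec3} defines the common gain and exhibits a descent direction that remains available near $x_0$. The algorithms and their basic properties are given in Section~\ref{sec4}, and the guarantees are proved in Section~\ref{sec5}. Section~\ref{sec6} contains the examples that show their sharpness.

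\section{Preliminaries}\label{sec2}

We use the Euclidean norm on $\R^n$, write $\preceq$ for the componentwise order on $\R^m$, and set $e_m=(1,\ldots,1)^\top$. Consider the problem
\begin{equation}\label{prob}
\min\ \V(x):=\F(x)+\G(x)\quad\mbox{s.t. } x\in\Omega,
\end{equation}
where $\Omega\subset\R^n$ is a nonempty compact convex set of diameter $D$, $\F=(f_1,\ldots,f_m)$, $\G=(g_1,\ldots,g_m)$, and $\V_i=f_i+g_i$. The Jacobian of $\F$ is denoted by $J\F$. The following assumption is always in force.

\begin{assumption}\label{ass}
There are $L>0$ and $L_G\ge0$ such that, for $i=1,\ldots,m$:
\begin{description}
\item[(A1)] $f_i$ is convex and differentiable on $\R^n$, and $\nabla f_i$ is $L$-Lipschitz continuous;
\item[(A2)] $g_i$ is finite, convex, and $L_G$-Lipschitz continuous on $\Omega$.
\end{description}
\end{assumption}

We call \eqref{prob} \emph{smooth} if $\G=0$ on $\Omega$, and then we take $L_G=0$. We call it \emph{strongly convex} if it is smooth and every $f_i$ is $\nu$-strongly convex for some $\nu>0$, and then we set $\kappa:=L/\nu$.

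A point of $\Omega$ is weakly Pareto optimal if no point of $\Omega$ is strictly better in all the objectives. For a strongly convex problem such a point is Pareto optimal, that is, no objective can be decreased without increasing another. For $x,y\in\Omega$, let
\[
\psi(x,y):=\max_{i=1,\ldots,m}\big\{\langle\nabla f_i(x),y-x\rangle+g_i(y)-g_i(x)\big\},
\qquad \theta(x):=\min_{y\in\Omega}\psi(x,y).
\]
We recall two standard facts; see \cite{GF,TFYmerit}.

\begin{lemma}\label{lem:basic}
Let $x,y\in\Omega$.
\begin{description}
\item[(a).] $\theta(x)\le-u_0(x)\le0$, and $x$ is weakly Pareto optimal if and only if $\theta(x)=0$.
\item[(b).] $\psi(x,x+s(y-x))\le s\,\psi(x,y)$ for $s\in[0,1]$, with equality if \eqref{prob} is smooth.
\end{description}
\end{lemma}

\section{The Common Gain and a Persistent Descent Direction}\label{sec3}

From now on, $x_0\in\Omega$ is a fixed point that is not weakly Pareto optimal.

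\begin{definition}
The \emph{common gain} of $x\in\Omega$ is
\[
\Gamma(x):=\min_{i=1,\ldots,m}\big(\V_i(x_0)-\V_i(x)\big).
\]
A \emph{descent curve} is a continuous curve in $\Omega$ that starts at $x_0$ and along which every $\V_i$ is nonincreasing.
\end{definition}

The function $\Gamma$ is concave, and its maximum over $\Omega$ is $u:=u_0(x_0)>0$. We fix a maximizer $z$ and put $R:=\|z-x_0\|$. We also define
\[
\omega(r):=\frac L2r^2+2L_Gr,
\]
and let $\varrho>0$ be the solution of $\omega(\varrho)=u$. Thus $\varrho\le\sqrt{2u/L}$, with equality for smooth problems. By the convexity of $\omega$,
\begin{equation}\label{eq:omega}
\omega(r)\le ur/\varrho\quad\mbox{for } 0\le r\le\varrho.
\end{equation}

For $\ell>0$, let $x^\ell$ be the minimizer of $\psi(x_0,y)+\frac\ell2\|y-x_0\|^2$ over $y\in\Omega$, and let $-w_\ell$ be the minimum value. The point $x^\ell$ is one proximal gradient step from $x_0$, and $w_\ell$ is the regularized merit function of \cite{TFYmerit}, where estimates like the following ones can be found.

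\begin{lemma}\label{lem:prox}
The following statements hold.
\begin{description}
\item[(a).] $w_\ell\ge\frac u2\min\{1,u/(\ell R^2)\}$ for all $\ell>0$.
\item[(b).] $\Gamma(x^\ell)\ge w_\ell$ for all $\ell\ge L$.
\item[(c).] If \eqref{prob} is strongly convex, then $R^2\le2u/\nu$, that is, $\varrho/R\ge1/\sqrt\kappa$.
\end{description}
\end{lemma}
\begin{proof}
The convexity of the $f_i$ gives $\psi(x_0,z)\le-u$. By Lemma~\ref{lem:basic}~(b), $w_\ell\ge su-\ell s^2R^2/2$ for all $s\in[0,1]$, and $s=\min\{1,u/(\ell R^2)\}$ gives (a). Part (b) is the descent lemma. For (c), the function $-\Gamma$ is $\nu$-strongly convex and is minimized over $\Omega$ at $z$. Hence $u=\Gamma(z)-\Gamma(x_0)\ge\nu R^2/2$.
\end{proof}

The next lemma is the basis of our guarantees. It says that $z-x_0$ remains a feasible descent direction at every point that is close to $x_0$ and contains $x_0$ with a positive weight.

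\begin{lemma}\label{lem:key}
Let $x=Px_0+(1-P)y$, where $P\in[0,1]$ and $y\in\Omega$. Then $q:=x+P(z-x_0)$ belongs to $\Omega$, and
\[
\psi(x,q)\le-P\big(u-\omega(\|x-x_0\|)\big).
\]
\end{lemma}
\begin{proof}
We have $q=Pz+(1-P)y\in\Omega$. Put $r=\|x-x_0\|$. Convexity and the descent lemma give
\[
f_i(z)\ge f_i(x)+\langle\nabla f_i(x),z-x\rangle,\qquad
f_i(x_0)\le f_i(x)+\langle\nabla f_i(x),x_0-x\rangle+\frac L2r^2.
\]
Subtracting, we obtain the usual three-point inequality
\begin{equation}\label{eq:three}
\langle\nabla f_i(x),z-x_0\rangle\le f_i(z)-f_i(x_0)+\frac L2r^2 .
\end{equation}
Since $(1-P)\|y-x\|=Pr$, assumption (A2) yields
\begin{align*}
g_i(q)-g_i(x)&\le P\big(g_i(z)-g_i(x_0)\big)+P\big(g_i(x_0)-g_i(x)\big)+(1-P)\big(g_i(y)-g_i(x)\big)\\
&\le P\big(g_i(z)-g_i(x_0)+2L_Gr\big).
\end{align*}
It remains to add $P$ times \eqref{eq:three} and to use $\V_i(z)-\V_i(x_0)\le-u$.
\end{proof}

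\begin{remark}\label{rem:segment}
Taking $y=z$ shows that $\psi(x,z)\le0$ at the points $x$ of the segment $[x_0,z]$ with $\|x-x_0\|\le\varrho$. The directional derivative of each $\V_i$ at $x$ along $z-x$ is at most $\psi(x,z)$, so this part of the segment is a descent curve. By the concavity of $\Gamma$, its end point has common gain at least $u\min\{1,\varrho/R\}$. Following this curve requires the knowledge of $z$.
\end{remark}

\section{The Algorithms and Their Properties}\label{sec4}

We first recall the method of \cite{GF}.

\medskip\noindent\rule{\textwidth}{0.8pt}
\begin{alg}\label{alg1}
\textbf{A-GCG} \cite{GF}. The parameters satisfy $0<\beta<\frac12$, $0<2\varepsilon_0<L$, $0<\sigma_{\min}\le\sigma_k\le1$, and $0<\alpha_{\min}\le\alpha_k$. The values $\sigma_k$ and $\alpha_k$ may be selected during the run. For $k=0,1,\ldots$:
\begin{description}
\item[STEP 1.] Select a point $y_k$ of
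\[
Y_k:=\big\{y\in\Omega:\ \psi(x_k,y)\le\max\{\sigma_k\theta(x_k),-\alpha_k\}\big\}.
\]
Put $t_k:=|\psi(x_k,y_k)|$, and stop if $t_k=0$.
\item[STEP 2.] Put $\xi_k:=\min\{1,t_k/(\varepsilon_k\|y_k-x_k\|^2)\}$ and $d_k:=\xi_k(y_k-x_k)$.
\item[STEP 3.] Let $\lambda_k$ be the largest $\lambda\in\{(1-2\beta)^j:j\ge1\}$ with
\[
\V(x_k+\lambda d_k)-\V(x_k)\preceq\lambda\beta\big(J\F(x_k)d_k+\G(x_k+d_k)-\G(x_k)-\varepsilon_k\|d_k\|^2e_m\big).
\]
\item[STEP 4.] Put $x_{k+1}:=x_k+\lambda_kd_k$ and $\varepsilon_{k+1}:=(1-2\beta)\varepsilon_k/\lambda_k$.
\end{description}
\end{alg}
\noindent\rule{\textwidth}{0.8pt}\medskip

We write
\[
\gamma_k:=\lambda_k\xi_k\le1-2\beta,\qquad P_k:=\prod_{j<k}(1-\gamma_j),\qquad\tau_k:=\sum_{j<k}\gamma_j,
\]
so that $x_{k+1}=x_k+\gamma_k(y_k-x_k)$. The method stops at $x_k$ exactly when $\theta(x_k)=0$. In that case we set $x_j=y_j=x_k$ and $\gamma_j=t_j=0$ for $j\ge k$. We denote by $\sigma$ a number in $(0,1]$ such that
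\begin{equation}\label{eq:sigma}
t_k\ge\sigma|\theta(x_k)|\quad\mbox{for all } k.
\end{equation}
One can always take $\sigma=\min\{\sigma_{\min},\alpha_{\min}/\sup_\Omega|\theta|\}$. Under the condition $\sigma_k\theta(x_k)\ge-\alpha_k$, which is assumed for the rates in \cite{GF}, one can take $\sigma=\sigma_{\min}$. A run is \emph{exact} if $\psi(x_k,y_k)=\theta(x_k)$ for all $k$.

The second algorithm is a particular way of making the choices that Algorithm~\ref{alg1} leaves open.

\medskip\noindent\rule{\textwidth}{0.8pt}
\begin{alg}\label{alg2}
\textbf{A-GCG with increasing thresholds.}
\begin{description}
\item[STEP 0.] Let $\ell$ be the first of the numbers $\varepsilon_0,2\varepsilon_0,4\varepsilon_0,\ldots$ with $\Gamma(x^\ell)\ge w_\ell$. Put $\alpha_0:=w_\ell/8$.
\item[STEPS 1--4.] Run Algorithm~\ref{alg1} from $x_0$ with
\[
\sigma_k:=1,\qquad\alpha_{k+1}:=\frac{\alpha_k}{1-\gamma_k},
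\]
and select $y_k\in Y_k$ so that $\|y_k-x_k\|\le2\operatorname{dist}(x_k,Y_k)$.
\end{description}
\end{alg}
\noindent\rule{\textwidth}{0.8pt}\medskip

\begin{remark}\label{rem:alg2}
\leavevmode
\begin{description}
\item[(a).] By Lemma~\ref{lem:prox}, STEP 0 ends with $\ell\le2L$ and $0<w_\ell\le u$. Hence Algorithm~\ref{alg2} is an instance of Algorithm~\ref{alg1} with $\alpha_{\min}=\alpha_0$. Its steps use none of $L$, $L_G$, $\nu$, $u$, and $R$.
\item[(b).] The point $y_k$ is an approximate projection of $x_k$ onto a level set of the model $\psi(x_k,\cdot)$, as in the level method \cite{LNN}. For polyhedral $\Omega$ and $g_i$ it can be found by quadratic programming, like a proximal gradient step. Thus Algorithm~\ref{alg2} is not projection-free. Theorem~\ref{thm:log} shows that exact runs cannot match its guarantee.
\end{description}
\end{remark}

\begin{lemma}\label{lem:run}
Every run of Algorithm~\ref{alg1} has the following properties.
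\begin{description}
\item[(a).] For $j\le k$ there is $y\in\Omega$ with $x_k=x_j+s(y-x_j)$, where $s=1-\prod_{p=j}^{k-1}(1-\gamma_p)\le\tau_k-\tau_j$.
\item[(b).] $\V(x_{k+1})\preceq\V(x_k)-\beta\gamma_kt_ke_m$. If \eqref{prob} is smooth, then
\begin{equation}\label{eq:armijo}
\F(x_{k+1})-\F(x_k)\preceq\beta J\F(x_k)(x_{k+1}-x_k)\preceq0.
\end{equation}
\item[(c).] $t_k\to0$ and $\theta(x_k)\to0$.
\end{description}
\end{lemma}
\begin{proof}
Part (a) follows by induction from the convexity of $\Omega$. By Lemma~\ref{lem:basic}~(b), we have $\psi(x_k,x_k+d_k)\le-\xi_kt_k$, so (b) follows from STEP 3. It is shown in \cite[Section~4]{GF} that $\varepsilon_k\le L/(2-4\beta)$ and $\lambda_k\ge2\varepsilon_0(1-2\beta)^2/L$ at every iteration performed. Hence $\gamma_k\ge c\min\{1,t_k\}$ for some $c>0$. Since $\sum_k\gamma_kt_k<\infty$ by (b), we get $t_k\to0$, and \eqref{eq:sigma} gives $\theta(x_k)\to0$.
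\end{proof}

By (b), the sequence $\Gamma(x_k)$ is nondecreasing, and its limit satisfies
\begin{equation}\label{eq:gain}
\Gamma_\infty\ge\beta\sum_{k\ge0}\gamma_kt_k\ge\beta\sigma I,\qquad\mbox{where } I:=\sum_{k\ge0}\gamma_k|\theta(x_k)|.
\end{equation}
By (a) with $j=0$, Lemma~\ref{lem:key} applies to $x_k$ with $P=P_k$. Therefore $q_k:=x_k+P_k(z-x_0)\in\Omega$, and
\begin{equation}\label{eq:key}
\theta(x_k)\le\psi(x_k,q_k)\le-P_k\big(u-\omega(\|x_k-x_0\|)\big),\qquad\|x_k-x_0\|\le(1-P_k)D\le\tau_kD.
\end{equation}

For strongly convex problems, the distance from $x_0$ can also be bounded in terms of $I$. The proof is a dyadic chaining argument in the time scale $\tau_k$.

\begin{lemma}\label{lem:chain}
Let \eqref{prob} be strongly convex. For every run, every $k$, and every integer $M\ge1$,
\[
\|x_k-x_0\|\le\sqrt{8MI/\nu}+2^{1-M}\tau_kD.
\]
\end{lemma}
\begin{proof}
Let $j\le j'$. Since $\F(x_{j'})\preceq\F(x_j)$, strong convexity gives $\psi(x_j,x_{j'})\le-\frac\nu2\|x_{j'}-x_j\|^2$. On the other hand, Lemma~\ref{lem:run}~(a) and the equality in Lemma~\ref{lem:basic}~(b) give $\psi(x_j,x_{j'})\ge-\tau_{j'}|\theta(x_j)|$. Thus
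\begin{equation}\label{eq:pair}
\|x_{j'}-x_j\|^2\le\frac2\nu\,\tau_{j'}|\theta(x_j)|.
\end{equation}

We may assume that $\tau_k>0$. For $\tau\in[0,\tau_k)$, let $j(\tau)$ be the index $j$ with $\tau_j\le\tau<\tau_{j+1}$. For $p=1,\ldots,M$, put
\[
T_p:=[2^{-p}\tau_k,\,2^{1-p}\tau_k),\qquad I_p:=\int_{T_p}|\theta(x_{j(\tau)})|\,d\tau .
\]
Then $\sum_pI_p\le I$. Let $j_p:=j(\tau)$ for a point $\tau\in T_p$ at which the integrand is smallest, and let $j_0:=k$. We have $j_M\le\cdots\le j_0$ and
\[
|\theta(x_{j_p})|\le2^pI_p/\tau_k,\qquad\tau_{j_{p-1}}\le2^{2-p}\tau_k .
\]
By \eqref{eq:pair}, $\|x_{j_{p-1}}-x_{j_p}\|^2\le8I_p/\nu$. The Cauchy--Schwarz inequality now gives $\|x_k-x_{j_M}\|\le\sqrt{8MI/\nu}$. Finally, $\|x_{j_M}-x_0\|\le\tau_{j_M}D\le2^{1-M}\tau_kD$.
\end{proof}

\section{Analysis of the Common Gain}\label{sec5}

We begin with the guarantees that hold however the points $y_k$ are selected.

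\begin{theorem}\label{thm:convex}
Every run of Algorithm~\ref{alg1} satisfies
\[
\Gamma_\infty\ge\frac{\beta\sigma}2\,u\min\Big\{1,\frac\varrho D\Big\}.
\]
In particular, $\Gamma_\infty\ge\beta\sigma\min\big\{u/2,\ u^{3/2}/\sqrt{2LD^2}\big\}$ if \eqref{prob} is smooth.
\end{theorem}
\begin{proof}
Put $s_k:=1-P_k$ and $\chi(s):=\max\{0,u-\omega(sD)\}$. The function $\chi$ is continuous and nonincreasing on $[0,1]$, and $s_k$ increases to some $s_\infty\le1$. By \eqref{eq:key},
\[
|\theta(x_k)|\ge(1-s_k)\chi(s_k).
\]
Since $\theta(x_k)\to0$, either $s_\infty=1$ or $\chi$ vanishes on $[s_\infty,1]$. Using $\gamma_k(1-s_k)=s_{k+1}-s_k$, we obtain
\[
I\ge\sum_{k\ge0}(s_{k+1}-s_k)\chi(s_k)\ge\int_0^{s_\infty}\chi(s)\,ds=\int_0^1\chi(s)\,ds.
\]
By \eqref{eq:omega}, $\chi(s)\ge u(1-sD/\varrho)$ for $s\le\varrho/D$. Hence the last integral is at least $\frac u2\min\{1,\varrho/D\}$, and \eqref{eq:gain} completes the proof.
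\end{proof}

The proof uses only \eqref{eq:sigma} and Lemma~\ref{lem:run}, which also hold for every tail of a run. We can therefore compare $u_0$ with the error measure of \cite{AFP2,GGM} at every iterate. The one-step estimates give the exponent $1/2$ in place of $2/3$ below.

\begin{corollary}
Let \eqref{prob} be smooth, and put $h_k:=\min_i\big(\V_i(x_k)-\lim_{j\to\infty}\V_i(x_j)\big)$. Then, for all $k$,
\[
h_k\le u_0(x_k)\le\max\Big\{\frac{2h_k}{\beta\sigma},\ (2LD^2)^{1/3}\Big(\frac{h_k}{\beta\sigma}\Big)^{2/3}\Big\}.
\]
\end{corollary}
\begin{proof}
For the first inequality, take a limit point of the run as $y$ in the definition of $u_0(x_k)$. The second is Theorem~\ref{thm:convex} for the tail that starts at $x_k$, and it is trivial if $u_0(x_k)=0$.
\end{proof}

When $L_G>0$, the radius $\varrho$ is of order $u$ for small $u$, so Theorem~\ref{thm:convex} gives only the order $u^2$. Theorem~\ref{thm:limit} will show that descent curves cannot avoid this loss in general. It does not occur for a shared regularizer.

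\begin{proposition}\label{prop:shared}
If $g_1=\cdots=g_m=g$, then every run of Algorithm~\ref{alg1} satisfies
\[
\Gamma_\infty\ge\frac{\beta\sigma}{16}\,u\min\bigg\{1,\sqrt{\frac{2u}{LD^2}}\bigg\}.
\]
\end{proposition}
\begin{proof}
Define $\hat g_0:=g(x_0)$ and $\hat g_{k+1}:=(1-\gamma_k)\hat g_k+\gamma_kg(y_k)$. Since $q_0=z$ and $q_{k+1}=(1-\gamma_k)q_k+\gamma_ky_k$, induction and convexity give
\[
g(x_k)\le\hat g_k,\qquad g(q_k)\le\hat g_k+P_k\big(g(z)-g(x_0)\big).
\]
Together with \eqref{eq:three} and $\|x_k-x_0\|\le\tau_kD$, the second inequality yields
\[
\theta(x_k)\le\psi(x_k,q_k)\le-P_ku+\frac L2\tau_k^2D^2+\hat g_k-g(x_k).
\]
By the descent lemma and $\hat g_j\ge g(x_j)$, we have, for every $i$ and $j$,
\[
f_i(x_{j+1})+\hat g_{j+1}\le f_i(x_j)+\hat g_j+\gamma_j\psi(x_j,y_j)+\frac L2\gamma_j^2D^2 .
\]
We sum over $j<k$, use $\psi(x_j,y_j)\le0$, and minimize over $i$. This gives $\hat g_k-g(x_k)\le\Gamma(x_k)+\frac L2\tau_k^2D^2$. Since $P_k\ge1-\tau_k$, it follows that
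\[
\theta(x_k)\le-(1-\tau_k)u+L\tau_k^2D^2+\Gamma_\infty .
\]
We may assume that $\Gamma_\infty\le u/8$. Let $T:=\min\{\frac12,\sqrt{u/(8LD^2)}\}$. Then $\theta(x_k)\le-u/4$ whenever $\tau_k\le T$. As $\theta(x_k)\to0$, some $\tau_k$ exceeds $T$. Hence $I\ge Tu/4$, and \eqref{eq:gain} gives the result.
\end{proof}

Under strong convexity, the dependence on $D$ becomes logarithmic.

\begin{theorem}\label{thm:strong}
Let \eqref{prob} be strongly convex, and put $H:=D/(\kappa\varrho)$. Every run of Algorithm~\ref{alg1} satisfies
\[
\Gamma_\infty\ge\frac{\beta\sigma\,u}{50\,\kappa\log_2(2+H)}.
\]
\end{theorem}
\begin{proof}
Let $M:=\lfloor\log_2(2+H)\rfloor\ge1$. By \eqref{eq:gain}, it suffices to prove that $\kappa I/u\ge1/(50M)$.

Let $K$ be the first index with $P_K\le\frac12$ or $\|x_K-x_0\|\ge\sqrt{u/L}$. For $k<K$, inequality \eqref{eq:key} gives $|\theta(x_k)|\ge u/4$. Hence $K$ is finite and $\tau_K\le4I/u$. If $P_K\le\frac12$, then $\tau_K\ge\frac12$, so $I\ge u/8$ and we are done.

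Otherwise, we apply Lemma~\ref{lem:chain} at $K$ and divide by $\sqrt{u/L}=\varrho/\sqrt2$. Since $H<2^{M+1}$, we get
\[
1\le\sqrt{8M\kappa I/u}+2^{3-M}\sqrt2\,H\,\kappa I/u\le\sqrt{8M\kappa I/u}+23\,\kappa I/u .
\]
If $\kappa I/u<1/(50M)$, the right-hand side is smaller than $0.4+0.46$, which is a contradiction.
\end{proof}

Our main result replaces $D$ by $R$ in Theorem~\ref{thm:convex}, and so matches the curve of Remark~\ref{rem:segment} without the knowledge of $z$. By \eqref{eq:key}, the direction $z-x_0$ can be lost in two ways: the iterate moves far from $x_0$, or the weight $P_k$ becomes small. The choice of a nearby $y_k$ makes the first event yield a large gain, and the increasing thresholds do the same for the second.

\begin{theorem}\label{thm:tuned}
Every run of Algorithm~\ref{alg2} satisfies
\[
\Gamma_\infty\ge\frac{\beta^2}{12}\,u\min\Big\{1,\frac\varrho R\Big\}.
\]
In particular, $\Gamma_\infty\ge\beta^2u/(12\sqrt\kappa)$ if \eqref{prob} is strongly convex.
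\end{theorem}
\begin{proof}
Write $w:=w_\ell=8\alpha_0$ and $\eta:=\min\{1,\varrho/R\}$. Since $\ell\le2L$ and $\varrho^2\le2u/L$, Lemma~\ref{lem:prox}~(a) and Remark~\ref{rem:alg2}~(a) give
\begin{equation}\label{eq:w}
u\eta^2/8\le w\le u.
\end{equation}
Let $K$ be the first index with $\|x_K-x_0\|>\varrho/2$ or $\alpha_K>P_Ku/2$, and let $k<K$. By \eqref{eq:omega} and \eqref{eq:key},
\[
\theta(x_k)\le\psi(x_k,q_k)\le-P_ku/2\le-\alpha_k .
\]
Thus $Y_k=\{y\in\Omega:\psi(x_k,y)\le-\alpha_k\}$ and $t_k\ge\alpha_k\ge\alpha_0$. In particular, $K$ is finite by Lemma~\ref{lem:run}~(c). Lemma~\ref{lem:basic}~(b), with $y=q_k$ and $s=2\alpha_k/(P_ku)$, shows that $x_k+(2\alpha_k/u)(z-x_0)\in Y_k$. Therefore
\begin{equation}\label{eq:short}
\|y_k-x_k\|\le4\alpha_kR/u\quad\mbox{for } k<K.
\end{equation}
Put $S:=\sum_{k<K}\gamma_k\alpha_k$. By \eqref{eq:gain}, $\Gamma_\infty\ge\beta S$, so it suffices to show that $S\ge\beta u\eta/12$.

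Suppose first that $\|x_K-x_0\|>\varrho/2$. By \eqref{eq:short},
\[
\varrho/2<\sum_{k<K}\gamma_k\|y_k-x_k\|\le4RS/u,
\]
and hence $S\ge u\eta/8$.

Suppose now that $\alpha_K>P_Ku/2$. Since $\alpha_KP_K=\alpha_0$, we have $\alpha_K^2>\alpha_0u/2=wu/16$. Also, $\alpha_0=w/8\le\sqrt{wu}/8$. Thus $\alpha_K-\alpha_0\ge\sqrt{wu}/8$. The update of the thresholds and $\gamma_k\le1-2\beta$ give
\[
\gamma_k\alpha_k=(1-\gamma_k)(\alpha_{k+1}-\alpha_k)\ge2\beta(\alpha_{k+1}-\alpha_k).
\]
Summing and using \eqref{eq:w}, we obtain $S\ge\frac\beta4\sqrt{wu}\ge\beta u\eta/12$.

The last assertion follows from Lemma~\ref{lem:prox}~(c).
\end{proof}

\section{Worst-Case Examples}\label{sec6}

This section shows that the three theorems of Section~\ref{sec5} have the right order. Each example has two objectives and at most two variables. The smooth examples are strongly convex, so the losses in them are not caused by convergence to a point that is only weakly Pareto optimal.

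\begin{example}\label{ex1}
Let $u,R>0$, $\Omega=[0,R]$, and $x_0=0$.
\begin{description}
\item[(i).] For $L\ge4u/R^2$, put $\nu:=2u/R^2$, $\delta:=2\sqrt{u/L}\le R$, $\G=0$, and
\[
f_1(x):=\begin{cases}\frac L2(x-\delta)^2,& x\le\delta,\\[1mm] \frac\nu2(x-\delta)^2,& x\ge\delta,\end{cases}
\qquad f_2(x):=\frac\nu2(x-R)^2 .
\]
\item[(ii).] For $L_G\ge2u/R$, put $\delta:=2u/L_G\le R$, $f_1=g_2=0$, and
\[
g_1(x):=\max\{L_G(\delta-x),\,u(x-\delta)/R\},\qquad f_2(x):=-ux/R .
\]
\end{description}
\end{example}

In both problems $\V_1(0)=2u$ and $\V_1(R)\le u$, while $\V_2$ is strictly decreasing on $\Omega$ with $\V_2(0)-\V_2(R)=u$. Hence $u_0(x_0)=u$ and $z=R$, in agreement with our notation. Problem (i) is strongly convex with $\kappa=LR^2/(2u)$, which can be any number in $[2,\infty)$.

\begin{theorem}\label{thm:limit}
The following statements hold.
\begin{description}
\item[(a).] In problem (i), where $\varrho/R=1/\sqrt\kappa$, every point of a descent curve has $\Gamma\le2\sqrt2\,u/\sqrt\kappa$. Every sequence in $\Omega$ that starts at $x_0$ and satisfies \eqref{eq:armijo}, in particular every run of Algorithm~\ref{alg1}, has $\Gamma_\infty\le\sqrt2\,u/(\beta\sqrt\kappa)$.
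\item[(b).] For all $u,R,L>0$ and $L_G\ge0$ with $8\varrho\le R$, there is a problem with these constants in which every point of a descent curve has $\Gamma\le8u\varrho/R$.
\end{description}
\end{theorem}
\begin{proof}
In both problems $\delta$ is the unique minimizer of $\V_1$, so a descent curve stays in $[0,\delta]$.

In problem (i), $\Gamma(x)\le f_2(0)-f_2(x)\le2ux/R$ and $\delta/R=\sqrt{2/\kappa}$. This proves the first assertion of (a). Now let a sequence satisfy \eqref{eq:armijo}. If $x_k<\delta$, then
\[
\beta L(\delta-x_k)(x_{k+1}-x_k)\le f_1(x_k)-f_1(x_{k+1})\le\frac L2(\delta-x_k)^2,
\]
so $x_{k+1}\le x_k+(\delta-x_k)/(2\beta)\le\delta/(2\beta)$. If $x_k\ge\delta$, any move increases one of the objectives, so $x_{k+1}=x_k$. Thus $x_k\le\delta/(2\beta)$ for all $k$, and (a) follows.

For (b), the equation $\omega(\varrho)=u$ implies $\sqrt{u/L}\le\varrho$ or $u\le4L_G\varrho$. In the first case, problem (i) is defined, $\delta\le2\varrho$, and $\Gamma\le2u\delta/R$ on descent curves. In the second case, problem (ii) is defined, $\delta\le8\varrho$, and $\Gamma\le u\delta/R$ on descent curves.
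\end{proof}

Theorem~\ref{thm:limit} concerns descent curves and Armijo sequences. It does not apply to a method that computes $z$ by scalarization and moves there in one jump.

We next show that the factors $\kappa$ and $\log_2(2+H)$ in Theorem~\ref{thm:strong} are both necessary. The feasible set below is shaped so that the subproblem always prefers a distant point lying in a direction almost tangent to a level curve of $f_2$.

\begin{example}\label{ex2}
Let $\kappa\ge1$, $N\ge2$, and $A:=\kappa N^2$. Define the even, convex, continuously differentiable function
\begin{equation}\label{eq:phi}
\varphi(t):=\max_{p\ge0}\{p|t|-e^p+1\}=
\begin{cases}0,&|t|\le1,\\ |t|\ln|t|-|t|+1,&|t|\ge1 .\end{cases}
\end{equation}
Take $\G=0$, $x_0:=(N,\frac12)$, and
\begin{gather*}
\Omega:=\{(a,b)\in\R^2:\ \varphi(a/A)\le b\le\varphi(e^N)\},\\
f_1(x):=\frac\kappa2\|x-(0,1)\|^2,\qquad f_2(x):=\frac12\|x-(0,-A)\|^2 .
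\end{gather*}
This problem is strongly convex with $\nu=1$ and $L=\kappa$.
\end{example}

\begin{theorem}\label{thm:log}
In Example~\ref{ex2}, we have $Ne^N\le H\le3Ne^N$ and $\varrho/R\ge\frac13$. Every exact run of Algorithm~\ref{alg1} satisfies
\[
\Gamma_\infty\le\frac{9u}{\beta\kappa N}\le\frac{27u}{\beta\kappa\log_2(2+H)}.
\]
\end{theorem}
\begin{proof}
\emph{The constants.} The origin belongs to $\Omega$, and
\[
f_1(x_0)-f_1(0)=\frac\kappa2\Big(N^2-\frac34\Big)\ge\frac A3,\qquad f_2(x_0)-f_2(0)\ge\frac A2,\qquad f_1(x_0)\le A.
\]
Hence $A/3\le u\le A$ and $\frac23N^2\le\varrho^2\le2N^2$. The set $\Omega$ has width $2Ae^N$ and height at most $Ae^N$, so $2Ae^N\le D\le\sqrt5Ae^N$. This gives the bounds on $H$. Since $2+3Ne^N\le8^N$ for $N\ge2$, we have $\log_2(2+H)\le3N$. Moreover, $f_1(z)\le f_1(x_0)$ gives $R\le2\sqrt{N^2+1/4}\le3\varrho$. It remains to prove that $\Gamma_\infty\le3N/\beta$.

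\emph{The horizontal motion.} Write $x_k=(a_k,b_k)$. From $f_2(x_k)\le f_2(x_0)$ we get
\[
(b_k+A)^2\le N^2+(A+\tfrac12)^2\le(A+1)^2,
\]
so $0\le b_k\le1$. Thus $(0,b_k)$ lies between the minimizers of $f_1$ and $f_2$. Up to an additive constant, $\frac12\|x-(0,b_k)\|^2$ is therefore a nonnegative combination of $f_1$ and $f_2$. If $a_k=0$, then $x_k$ minimizes this combination, and the run has stopped. Otherwise, the same combination of the inequalities \eqref{eq:armijo} gives
\[
\tfrac12a_{k+1}^2-\tfrac12a_k^2\le\beta a_k(a_{k+1}-a_k)\le0 .
\]
It follows that $|a_{k+1}|\le|a_k|$ and $\beta|a_{k+1}-a_k|\le|a_k|-|a_{k+1}|$. Hence
\begin{equation}\label{eq:tv}
|a_k|\le N\ \mbox{ for all } k,\qquad\sum_{k\ge0}|a_{k+1}-a_k|\le N/\beta .
\end{equation}

\emph{The solution of the subproblem.} Fix $k$ with $a_k\ne0$, and write $x_k=(a,b)$ and $y_k=(a',b')$. By symmetry we may assume that $a>0$. Put $p:=aA/(A+b)\in(0,N]$. We claim that
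\begin{equation}\label{eq:far}
a'\le-Ae^p .
\end{equation}
Suppose not. We show that $(-1,c)$ is a feasible direction at $y_k$ for some $c\in[0,p/A)$. If $b'>\varphi(a'/A)$ or $a'>-A$, we take $c=0$. In the remaining case, $1\le|a'|/A<e^p$ and $b'=\varphi(a'/A)<\varphi(e^N)$, and any $c$ with $\ln(|a'|/A)<Ac<p$ will do. In both cases,
\[
\langle\nabla f_1(x_k),(-1,c)\rangle=\kappa\big(-a+(b-1)c\big)<0,\qquad
\langle\nabla f_2(x_k),(-1,c)\rangle=-a+(A+b)c<0 .
\]
This contradicts the fact that $y_k$ minimizes $\psi(x_k,\cdot)$, and \eqref{eq:far} is proved.

\emph{The decrease of $f_2$.} By \eqref{eq:phi}, $b'\ge p|a'|/A-e^p+1$. Using $(A+b)p/A=a$, $b\le1$, and \eqref{eq:far}, we obtain
\begin{align*}
\langle\nabla f_2(x_k),x_k-y_k\rangle&=a^2+a|a'|+(A+b)(b-b')\\
&\le a^2+(A+b)(b-1+e^p)\le3Ae^p\le3|a'-a| .
\end{align*}
We multiply by $\gamma_k$ and use the convexity of $f_2$ to get $f_2(x_k)-f_2(x_{k+1})\le3|a_{k+1}-a_k|$. By \eqref{eq:tv}, the total decrease of $f_2$ is at most $3N/\beta$.
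\end{proof}

\begin{remark}
\leavevmode
\begin{description}
\item[(a).] For $\kappa=1$ the objectives are two squared distances, as in the first test problem of \cite{GF}, and the fraction delivered by exact runs tends to zero as $N\to\infty$. In contrast, Algorithm~\ref{alg2} delivers at least $\beta^2u/36$ for all $\kappa$ and $N$.
\item[(b).] For $N=2$ and $\kappa\to\infty$, the fraction is of order $\varrho/D=1/(\kappa H)$. Thus Theorem~\ref{thm:convex} is sharp for quadratic objectives, and $D$ cannot be replaced by $R$ in it.
\item[(c).] For smooth problems, the conditional gradient method of \cite{AFP1} with the step size $\gamma_k=\min\{1,|\theta(x_k)|/(L\|y_k-x_k\|^2)\}$ satisfies \eqref{eq:sigma} and the conclusions of Lemma~\ref{lem:run} with $\sigma=1$ and $\beta=\frac12$, by the descent lemma. Hence Theorems~\ref{thm:convex}, \ref{thm:strong}, and \ref{thm:log} hold for that method too.
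\end{description}
\end{remark}

We finally consider the proximal gradient method (\textbf{PG}) of \cite{TFY} with a constant parameter $\ell\ge L$. Its next iterate is the minimizer of $\psi(x_k,y)+\frac\ell2\|y-x_k\|^2$ over $y\in\Omega$.

\begin{example}\label{ex3}
Let $\ell\ge\kappa\ge1$, $\Omega:=[0,1]\times[0,1/\ell]$, $x_0:=(0,0)$, $\G=0$, and
\[
f_1(a,b):=\frac12a^2+\frac\kappa2\Big(b-\frac{2\ell}\kappa\Big)^2,\qquad f_2(a,b):=\frac12(a-1)^2+\frac12(b-1)^2 .
\]
Again $\nu=1$ and $L=\kappa$.
\end{example}

\begin{proposition}\label{prop:pg}
\textbf{PG} always satisfies $\Gamma_\infty\ge\frac u2\min\{1,u/(\ell R^2)\}$, which is at least $\nu u/(4\ell)$ for strongly convex problems. In Example~\ref{ex3}, it has
\[
\Gamma_\infty\le4u/\ell\le4u/\kappa\le8u(\varrho/R)^2,
\]
whereas every run of Algorithm~\ref{alg1} has $\Gamma_\infty\ge\beta\sigma u/\sqrt{8\kappa}$.
\end{proposition}
\begin{proof}
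The first assertion follows from Lemma~\ref{lem:prox}, because $x_1=x^\ell$ and \textbf{PG} does not increase any objective.

In Example~\ref{ex3}, $\psi(x_0,(a,b))=\max\{-2\ell b,-a-b\}$. The function $-a-b+\frac\ell2(a^2+b^2)$ is minimized at $(1/\ell,1/\ell)\in\Omega$, and at this point $-a-b$ is the larger of the two terms. Hence $x_1=(1/\ell,1/\ell)$. On $\Omega$, both objectives decrease in $b$, while $f_1$ increases and $f_2$ decreases in $a$. Thus $x_1$ is Pareto optimal, and
\[
\Gamma_\infty\le f_2(x_0)-f_2(x_1)\le2/\ell .
\]
The point $(1,1/\ell)$ improves $f_2$ by at least $\frac12$, and it improves $f_1$ by $\frac32-\kappa/(2\ell^2)\ge1$. Therefore $u\ge\frac12$. Since $R\le D\le\sqrt2$, we get $\varrho/R\ge\varrho/D\ge1/\sqrt{2\kappa}$. The remaining assertions follow from these bounds and Theorem~\ref{thm:convex}.
\end{proof}

\section*{Conclusion}

We determined, up to constant factors, how much of the initial merit value the adaptive generalized conditional gradient method guarantees to every objective. With a single objective, the freedom in its first step affects the speed of convergence but not the limiting value. With several objectives it also affects the outcome, and a suitable choice reaches the worst-case order of the best descent curve. For strongly convex problems this order is $1/\sqrt\kappa$, against $1/\kappa$ for the constant-step proximal gradient method and $1/(\kappa\log(2+H))$ for exact conditional gradient steps.

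Two questions remain open. The guarantee of Algorithm~\ref{alg2} refers to the starting point only, and we do not know whether a first-order method that uses no problem constants can have it from every iterate at once. We also do not know whether it can be obtained with a bounded number of linear subproblems per iteration.

\end{document}
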